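# Variable Shifts Give the Regularized Conjugate Gradient Method a Square-Root Rate for Every Fixed Number of Inner Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized conjugate gradient method solves a symmetric positive definite system of order $n$ and condition number $\kappa$ by repeatedly applying $m$ conjugate gradient steps to a shifted system. With a constant shift, its worst-case convergence rate per matrix-vector product is $O(m/\kappa)$. We prove, in exact arithmetic, that varying the nonnegative shift is enough to recover the square-root dependence on $\kappa$ of the unrestarted method.

First, let the shifts be independent and follow an arcsine law determined by $m$ and the largest eigenvalue. For every $m\le\sqrt\kappa$ and every starting vector, the asymptotic convergence factor per product is almost surely at most $\exp(-0.33/\sqrt\kappa)$. Second, given bounds on the spectrum, a randomized rule based on Ritz values reduces the energy norm of the error by a factor $\varepsilon$ in an expected $O\big(\sqrt\kappa\,(m+\ln(n\kappa))^{38}\ln(2/\varepsilon)\big)$ outer steps. For fixed $m$ this is optimal up to logarithmic factors. Under both rules the energy norm of the error never increases, and no search direction is kept across a restart.

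*Key words:* Regularized conjugate gradient method, Restarting, Random shift, Ritz value, Convergence rate.

## 1. Introduction

We consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1}$$

where $A$ is *symmetric positive definite* (SPD) with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$ is large. The classical error bound for the *conjugate gradient* (CG) method [12] decreases by about $\exp(-2/\sqrt\kappa)$ per matrix-vector product.

The *regularized conjugate gradient* (RCG) method of Bai and Zhang [3] obtains $x^{(k+1)}$ by applying $m$ CG steps, started at $x^{(k)}$, to

$$(\nu I+A)x=\nu x^{(k)}+b,\qquad \nu\ge0. \tag{2}$$

A central question of [3] is how to choose $\nu$ and $m$ so that this method competes with CG. The analysis there adds a bound on the inner error to the factor $\nu/(\nu+\lambda_{\min})$ of the exact outer iteration, and optimizes over a constant shift.

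A large shift makes the outer iteration slow. A small shift leaves essentially restarted CG, whose asymptotic behaviour was studied by Akaike [1], Forsythe [7], and recently Colbrook, Stepaniants and Townsend [5]. As Section 5 shows, no constant shift has a worst-case factor per product below $\exp(-2m/(\kappa-1))$.

Two kinds of acceleration are known for related iterations. The first adds extrapolation to the outer iteration and controls the accuracy of the inner solves [9, 15]. The second varies the step length of a gradient method. Reciprocal step lengths with an arcsine distribution on the spectral interval attain the Chebyshev rate; see Pronzato and Zhigljavsky [16], Kalousek [13], and Altschuler and Parrilo [2]. We take the use of the arcsine law from these works. Relaxing the steepest descent step is also observed to be effective [17, 4].

In the arcsine schedules the user prescribes the roots of the residual polynomial. An RCG step creates $m$ roots, which depend nonlinearly on the current residual, and it has only one free parameter. To our knowledge, it was not known whether this parameter can produce a square-root rate for any fixed $m\ge2$.

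We prove that it can, for every $m$.

* Theorem 3.1 gives the exact almost sure asymptotic factor for independent arcsine shifts on a sufficiently long interval. The factor is the same as if every system (2) were solved exactly. For all $m\le\sqrt\kappa$, this yields at least about one sixth of the CG rate per product, without knowledge of $\lambda_{\min}$.
* Theorem 4.1 is nonasymptotic. Given bounds on the spectrum, an adaptive choice of shifts halves the error in an expected $\sqrt\kappa\,(m+\ln(n\kappa))^{O(1)}$ steps. The logarithmic factor is large, so this result settles the exponent of $\kappa$ for fixed $m$ but does not give a practical rule.

Both results concern exact arithmetic. They rest on Lemma 3.2, which shows that below the second Ritz value an RCG step of any length is dominated by a single gradient step.

## 2. The RCG Method with Variable Shifts

Write $A(\nu)=\nu I+A$ and $\|v\|_A=(v^TAv)^{1/2}$. Let $x^*$ solve (1). For an iterate $x$, put $e=x^*-x$, $r=Ae$ and $\mathcal K_m=\operatorname{span}\{r,Ar,\dots,A^{m-1}r\}$.

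**Method 2.1.** (The RCG method with variable shifts).

1. Input $x^{(0)}$ and the number $m\ge1$ of inner steps.
2. For $k=0,1,2,\dots$, do lines 3 and 4.
3. Choose a shift $\nu_k\ge0$.
4. Apply $m$ CG steps to $A(\nu_k)x=\nu_kx^{(k)}+b$, starting at $x^{(k)}$, and call the result $x^{(k+1)}$.

We call one outer step a *cycle* and mark its output by a superscript $+$. The vector $x^+$ minimizes $\|x^*-y\|_A^2+\nu\|y-x\|_2^2$ over $y\in x+\mathcal K_m$. Hence

$$\|e^+\|_A\le\|e\|_A\qquad\text{for every }\nu\ge0. \tag{3}$$

A cycle costs $m$ products with $A$, since $r^+$ equals the last inner residual plus $\nu(x^+-x)$. The space $\mathcal K_m$ does not depend on $\nu$. One may therefore run the Lanczos process first and choose $\nu$ afterwards, at the price of storing $m$ vectors.

Write $r=\sum_{i=1}^dr_iv_i$ with all $r_i\ne0$, where the $v_i$ are unit eigenvectors for distinct eigenvalues $\lambda_1<\dots<\lambda_d$. Let $\mu$ be the measure with mass $r_i^2$ at $\lambda_i$. If $d\le m$, the inner solve is exact and $r_i^+=\nu r_i/(\nu+\lambda_i)$.

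Suppose that $d>m$. The *Ritz values* $\theta_1<\dots<\theta_m$ of $A$ on $\mathcal K_m$ are the zeros of the monic polynomial $\omega$ of degree $m$ that is orthogonal in $L^2(\mu)$ to all lower degrees. We set $\theta_2=\infty$ if $m=1$. We use three standard facts [8]:

* $\lambda_j\le\theta_j\le\lambda_d$ for $1\le j\le m$.
* $\theta_1$ is the least Rayleigh quotient on $\mathcal K_m$.
* The Ritz values are the nodes of a quadrature rule for $\mu$ that has positive weights and is exact up to degree $2m-1$.

Define

$$p_\nu(\lambda)=\prod_{j=1}^m\frac{\theta_j-\lambda}{\theta_j+\nu},\qquad H(x)=\prod_{j=2}^m\Big(1+\frac x{\theta_j}\Big),\qquad G(x)=x(x+\theta_1)H(x).$$

The last inner residual $r-A(\nu)(x^+-x)$ is orthogonal to $\mathcal K_m$, so it equals $p_\nu(A)r$. It follows that $r_i^+=R_\nu(\lambda_i)r_i$, where

$$R_\nu(\lambda)=\frac{\nu+\lambda p_\nu(\lambda)}{\nu+\lambda}=\frac{\nu}{\nu+\lambda}\Big(1-\frac{G(-\lambda)}{G(\nu)}\Big). \tag{4}$$

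The second form requires $\nu>0$. Both $G(x)$ and $G(x)/x$ are increasing for $x>0$.

## 3. Convergence Analysis

The first two lemmas concern a single cycle with $d>m$.

**Lemma 3.1.** *Let $\nu>0$.*

*(a) If $0\le\lambda\le\nu$, then $\frac{\nu-\lambda}{\nu+\lambda}\le R_\nu(\lambda)\le1$. If also $\lambda,\theta_1\le\nu/2$, then $R_\nu(\lambda)\le1-\frac{\lambda}{3\nu}$.*

*(b) If $0\le\lambda'<\lambda\le\theta_1$, then*

$$\frac{\nu}{\nu+\lambda}\le R_\nu(\lambda)\le R_\nu(\lambda')-\Big(\frac{\lambda-\lambda'}{\theta_m+\nu}\Big)^m .$$

*(c) If $\hat e$ is $e$ with its component along $v_1$ removed, then*

$$\|e^+-\nu A(\nu)^{-1}e\|_A\le\frac{\lambda_{\max}}{m^2(\nu+\lambda_1)}\|\hat e\|_A .$$

*Proof.* (a) Every factor of $p_\nu(\lambda)$ has modulus at most $1$. Under the additional assumption, the first factor has modulus at most $1/2$. Now use (4).

(b) On $(-\infty,\theta_1]$ the polynomial $p_\nu$ is nonnegative and convex. Nonnegativity gives the lower bound. For the upper bound, write $R_\nu=p_\nu+\nu(1-p_\nu)/(\nu+\lambda)$. The second term is nonincreasing, by convexity and $p_\nu(-\nu)=1$. The first term decreases by at least the stated amount, because $\prod(a_j+\delta)-\prod a_j\ge\delta^m$ for $a_j,\delta\ge0$.

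(c) Let $T_m$ be the Chebyshev polynomial, and put

$$Q(y)=T_m\Big(\cos\frac\pi{2m}-\Big(1+\cos\frac\pi{2m}\Big)\frac y{\lambda_{\max}}\Big).$$

Then $Q(0)=0$, $|Q|\le1$ on $[0,\lambda_{\max}]$, and $Q$ is convex on $(-\infty,0]$. Moreover,

$$-Q'(0)=\frac{m\cot(\pi/(4m))}{\lambda_{\max}}\ge\frac{m^2}{\lambda_{\max}}.$$

Thus $P(\lambda)=Q(\lambda-\lambda_1)/Q(-\nu-\lambda_1)$ satisfies $P(-\nu)=1$, $P(\lambda_1)=0$ and $|P(\lambda_i)|\le\lambda_{\max}/(m^2(\nu+\lambda_1))$.

The initial and final errors of the inner iteration are $A(\nu)^{-1}Ae$ and $e^+-\nu A(\nu)^{-1}e$. By the optimality of CG,

$$\|e^+-\nu A(\nu)^{-1}e\|_{A(\nu)}\le\|P(A)A(\nu)^{-1}Ae\|_{A(\nu)}\le\|P(A)e\|_A .$$

Since $\|\cdot\|_A\le\|\cdot\|_{A(\nu)}$, the claim follows. ∎

**Lemma 3.2.** *Let $\theta_1<y<\theta_2$, and let $y^*$ be the positive solution of $G(y^*)=G(-y)$. Then $y^*\le y-\theta_1$, and the following hold.*

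*(a) For every $\nu>0$,*

$$|R_\nu(y)|\le\frac{|\nu-y^*|}{\nu+\theta_1}.$$

*(b) If $2\theta_1\le y\le\theta_2/(8m)$, then $y^*\ge y/4$ and*

$$|R_{y^*}(\lambda)|\le|1-\lambda/y|\qquad\text{for }0\le\lambda\le\theta_2 .$$

*In this case also $d\ln G(-\lambda)/d\ln\lambda\ge1$ for $\theta_1<\lambda\le2y$.*

*Proof.* Put $W=G(-y)$. Then $0<W\le y(y-\theta_1)\le G(y-\theta_1)$, so $y^*\le y-\theta_1$.

On $(-\theta_2,\infty)$, the function $x(x+\theta_1)-W/H(x)$ vanishes at $y^*$ and at $-y$. In terms of a second divided difference, therefore,

$$G(x)-W=(x-y^*)(x+y)H(x)\psi(x),\qquad \psi(x)=1-W\cdot(1/H)[y^*,-y,x]. \tag{5}$$

The function $1/H$ is a product of completely monotone functions, so its second derivative is nonnegative and nonincreasing. Hence $\psi\le1$ and $\psi$ is nondecreasing. Taking $x=0$ in (5) gives $\psi(0)=W/(yy^*)>0$.

(a) By (4) and (5), $R_\nu(y)=\psi(\nu)(\nu-y^*)/(\nu+\theta_1)$, and $0<\psi(\nu)\le1$.

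(b) We have $W\ge\frac7{16}y^2$ and $G(y/4)\le\frac3{16}e^{1/32}y^2$, so $y^*\ge y/4$. For $\theta_1<\lambda\le2y$,

$$\frac{d}{d\lambda}\ln G(-\lambda)\ge\frac2\lambda-\frac{m-1}{(8m-2)y}\ge\frac1\lambda .$$

For $0\le\lambda<\theta_2$, equations (4) and (5) give

$$R_{y^*}(\lambda)=\Big(1-\frac\lambda y\Big)H(-\lambda)\frac{\psi(-\lambda)}{\psi(0)} .$$

This proves the bound wherever $\psi(-\lambda)\ge0$. That case includes all $\lambda\le2y$: indeed $G(-\lambda)$ is nonpositive on $[0,\theta_1]$ and increasing on $[\theta_1,2y]$, so $R_{y^*}(\lambda)$ has the sign of $y-\lambda$ there.

If $\psi(-\lambda)<0$, then $\lambda>2y$ and $R_{y^*}(\lambda)>0$. Since $G(-\lambda)\ge0$, equation (4) gives $R_{y^*}(\lambda)\le1\le|1-\lambda/y|$. The endpoint $\theta_2$ follows by continuity. ∎

The *arcsine law* on $[0,L]$ has density $1/(\pi\sqrt{\nu(L-\nu)})$. We recall two classical facts.

**Lemma 3.3.** [18, 11] *(a) If $\nu$ has the arcsine law on $[0,L]$, then $\mathbb E\ln|\nu-y|=\ln(L/4)$ for all $y\in[0,L]$. For $\lambda\ge0$,*

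$$g(\lambda):=\mathbb E\ln(1+\lambda/\nu)=2\operatorname{arcsinh}\sqrt{\lambda/L}.$$

*(b) A martingale whose increments have uniformly bounded second moments is almost surely $o(k)$ after $k$ steps.*

We can now determine the asymptotic convergence factor.

**Theorem 3.1.** *Let $A$ be SPD, $m\ge1$ and $r^{(0)}\neq0$. Let $\lambda_1$ be the least eigenvalue present in $r^{(0)}$, and suppose that*

$$L\ge\lambda_1\qquad\text{and}\qquad L\ge\min\{1,36/m^2\}\,\lambda_{\max}.$$

*If the shifts in Method 2.1 are independent and have the arcsine law on $[0,L]$, then almost surely*

$$\lim_{k\to\infty}\|e^{(k)}\|_A^{1/k}=e^{-g(\lambda_1)}=\frac{\sqrt{1+L/\lambda_1}-1}{\sqrt{1+L/\lambda_1}+1}.$$

*Proof.* If $d\le m$, the inner solves are exact, and the claim is the strong law of large numbers. Let $d>m$. By (4), $R_\nu(\lambda_i)$ vanishes for at most one $\nu>0$. So almost surely no coordinate of the residual ever vanishes.

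The positive constants $B,C,c$ below depend only on $\lambda_1,\dots,\lambda_d$, $m$ and $L$. We write $a_k\le o(k)$ if $\limsup a_k/k\le0$ almost surely.

*Step 1: conditional means.* With the current Ritz values held fixed, put $D(\lambda)=\mathbb E\ln|R_\nu(\lambda)|$. Write $D_k$ for this function in cycle $k$.

Let $W=G(-\lambda_i)$, so that $|W|\le C$. Since $G(\nu)\ge\lambda_1\nu$, we have $|1-W/G(\nu)|\le1+|W|/(\lambda_1\nu)$. Therefore

$$D(\lambda_i)\le-g(\lambda_i)+g\big(|G(-\lambda_i)|/\lambda_1\big). \tag{6}$$

In the other direction, $|1-W/G(\nu)|\ge1$ if $W\le0$. If $W>0$, then $W=G(w)$ with $0<w\le C$, and $|1-W/G(\nu)|\ge|1-w/\nu|$ because $G(x)/x$ is increasing.

These bounds show that $\ln|R_\nu(\lambda_i)|$ has a uniformly bounded conditional second moment. By Lemma 3.3(b),

$$\ln|r_i^{(k)}|=\sum_{j<k}D_j(\lambda_i)+o(k). \tag{7}$$

For $i=1$ we have $|G(-\lambda_1)|\le\lambda_1(\theta_1-\lambda_1)$. So Lemma 3.1(b) and (6) yield

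$$-g(\lambda_1)\le D(\lambda_1)\le-g(\lambda_1)+g(\theta_1-\lambda_1). \tag{8}$$

*Step 2: comparison with the first coordinate.* Call an index $i\ge2$ *low* if $\lambda_i\le\lambda_1+L$, and *high* otherwise. We claim that, for suitable $B$ and $c$, every low index satisfies

$$D(\lambda_i)\le D(\lambda_1)-c(\theta_1-\lambda_1)\quad\text{whenever}\quad |r_i|\ge e^B\max_{1<j<i}|r_j|. \tag{9}$$

For $i=2$ the condition is void. There are three cases.

If $\lambda_i\le\theta_1$, then Lemma 3.1(b) and $0<R_\nu\le1$ on $[0,\theta_1]$ give

$$D(\lambda_i)\le D(\lambda_1)-\Big(\frac{\lambda_2-\lambda_1}{\lambda_d+L}\Big)^m .$$

If $\theta_1<\lambda_i<\theta_2$, then $\lambda_i^*\le\lambda_i-\theta_1\le L$. Lemmas 3.2(a) and 3.3(a), followed by (8), give

$$D(\lambda_i)\le-g(\theta_1)\le D(\lambda_1)-g'(\lambda_d)(\theta_1-\lambda_1).$$

The same bound holds for $\lambda_i=\theta_2$, where $D(\lambda_i)=-g(\theta_2)$.

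If $\lambda_i>\theta_2$, we use the orthogonality of $\omega$ to

$$f(\lambda)=\frac{(\lambda-\lambda_1)\,\omega(\lambda)}{(\lambda-\theta_1)(\lambda-\theta_2)},$$

a polynomial of degree $m-1$. In the identity $\sum_jr_j^2\omega(\lambda_j)f(\lambda_j)=0$, the term $j=1$ vanishes and all terms with $j\ge i$ are nonnegative. The term $j=i$ is at least $r_i^2\omega(\lambda_i)^2(\lambda_2-\lambda_1)/\lambda_d^2$. Hence

$$r_i^2\omega(\lambda_i)^2\le C\sum_{1<j<i}r_j^2 .$$

Under the condition in (9), this gives $|G(-\lambda_i)|\le Ce^{-B}$. For large $B$, (6) and (8) then imply

$$D(\lambda_i)\le D(\lambda_1)-\tfrac12\big(g(\lambda_2)-g(\lambda_1)\big).$$

Since $\theta_1-\lambda_1\le\lambda_d$, the three cases prove (9) for every sufficiently small $c$.

*Step 3: the low coordinates.* Put

$$\gamma_k=c(\theta_1^{(k)}-\lambda_1),\qquad\Gamma_k=\sum_{j<k}\gamma_j,\qquad Y_i(k)=\ln|r_i^{(k)}/r_1^{(k)}|+\Gamma_k .$$

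We show by induction on the low index $i$ that $Y_i(k)\le o(k)$.

Given $k$, let $k'$ be the last time before $k$ at which $Y_i<B+\max_{1<j<i}Y_j$, or $k'=0$ if there is none. The induction hypothesis gives $Y_i(k')\le o(k)$. The conditional mean increment of $Y_i$ is at most $C$ at time $k'$. By (9), it is nonpositive at times $k'+1,\dots,k-1$. Now (7) gives $Y_i(k)\le o(k)$.

*Step 4: the high coordinates.* If there are any, then $L<\lambda_{\max}$, and so $\lambda_{\max}/m^2\le L/36$. Let $E_k$ and $F_k$ be the $A$-norms of the high and low parts of $e^{(k)}$, each multiplied by $e^{\Gamma_k}/|r_1^{(k)}|$. Lemma 3.1(c) and $R_\nu(\lambda_1)\ge\nu/(\nu+\lambda_1)$ give

$$E_{k+1}\le e^{c\lambda_d}h(\nu_k)(E_k+F_k),\qquad h(\nu)=\frac{\nu+\lambda_1}{\nu+\lambda_1+L}+\frac L{36\nu}.$$

Because $\lambda_1\le L$ and $\nu<L$,

$$\mathbb E\ln h(\nu)<\mathbb E\ln\Big(\frac23+\frac L{36\nu}\Big)=\ln\frac23+g\Big(\frac L{24}\Big)=0 .$$

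Take $c$ so small that $c\lambda_d+\mathbb E\ln h(\nu)\le0$. By the strong law, the products $\prod_{j\le l<k}e^{c\lambda_d}h(\nu_l)$ are at most $e^{o(k)}$, uniformly in $j<k$. Step 3 gives $F_k\le e^{o(k)}$. Iterating the recurrence yields $E_k\le e^{o(k)}$. Thus

$$|r_i^{(k)}/r_1^{(k)}|\le e^{-\Gamma_k+o(k)}\qquad\text{for all }i\ge2. \tag{10}$$

*Step 5: conclusion.* The Ritz value $\theta_1$ is at most the Rayleigh quotient of $r$. So (10) gives $\gamma_k\le e^{-2\Gamma_k+o(k)}$.

Fix $\eta>0$. For all large $k$, either $\Gamma_k<\eta k$ or $\gamma_k\le e^{-\eta k}$. As $\gamma_k$ is bounded, $\Gamma_k\le\eta k+O(1)$. Hence $\Gamma_k=o(k)$, that is, the averages of $\theta_1^{(k)}-\lambda_1$ tend to zero.

By (7), (8) and the concavity of $g$, we obtain $k^{-1}\ln|r_1^{(k)}|\to-g(\lambda_1)$. Together with (10), this proves the theorem. ∎

**Corollary 3.1.** *Let $1\le m\le\sqrt\kappa$, and use independent arcsine shifts with $L=\min\{1,36/m^2\}\lambda_{\max}$. For every starting vector, almost surely*

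$$\limsup_{k\to\infty}\|e^{(k)}\|_A^{1/(km)}\le\exp(-0.33/\sqrt\kappa).$$

*Proof.* If $\lambda_1\le L$, apply Theorem 3.1 and note that

$$g(\lambda_1)\ge2\operatorname{arcsinh}\frac m{6\sqrt\kappa}\ge\frac{0.33\,m}{\sqrt\kappa}.$$

If $\lambda_1>L$, then $L=36\lambda_{\max}/m^2$. By Lemma 3.1(c), which is trivial for $d\le m$, each cycle multiplies $\|e\|_A$ by at most $(\nu+L/36)/(\nu+L)\le37/72<e^{-0.33}$. ∎

## 4. The Adaptive RCG Method

Theorem 3.1 does not say how soon its rate sets in. We now choose the shifts with the help of the Ritz values and obtain a bound valid at every accuracy. In this section $A$ is scaled so that its spectrum lies in $[1/\kappa,1]$, where $\kappa\ge2$ is known.

By Lemma 3.2(b), a cycle imitates a gradient step of length $1/\zeta$ whenever $\theta_1\ll\zeta\ll\theta_2$. The method tries to create this situation.

* If $\theta_2$ is too small, it takes cycles with a much larger shift. Either $\theta_2$ rises, or these cycles do the work of the intended step.
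* If $\theta_1$ is too large, it damps the upper part of the spectrum recursively. Lemma 4.3 shows that $\theta_1$ then almost always falls before $\theta_2$ does.

Following a long step by a recursive sequence of shorter ones is a known device for gradient methods [14].

Let $\ell$ be the least power of two with $\ell\ge C_0(m+\ln(n\kappa))$. Here $C_0$ is a sufficiently large absolute constant, and we use this without further mention. Put

$$\beta=1/\ell,\qquad\alpha=\tfrac12+\beta,\qquad K=\ell^{14},\qquad Z=\ell^8,\qquad N(t)=\lceil\ell^9/\sqrt t\,\rceil .$$

Let $t_0$ be the largest power of two that is less than $1/\kappa$.

For a power of two $t\in[t_0,1/2]$, let $\zeta$ have density $\zeta^{\alpha-1}/c_t$ on $[64t,Z)$. We have $Z^\beta\le2$, $t^\beta\ge1/2$ and $\ell^4\le c_t\le4\ell^4$. We draw $\zeta$ in two stages: first the power of two $z$ with $z\le\zeta<2z$, and later $\zeta$ given $z$.

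**Method 4.1.** (The adaptive RCG method). Call CLEAN$(t_0)$ repeatedly. The Ritz values, and the map $\zeta\mapsto\zeta^*$ of Lemma 3.2, always refer to the current residual.

```
CLEAN(t)
 1. If t ≥ 1, then Return
 2. Call CLEAN(2t)
 3. Call ROOT(t), N(t) times

ROOT(t)
 4. Draw z, and set τ := Kz and Λ := K²z
 5. While θ₂ < τ, but at most 36K² times,
       do a cycle with ν uniform on [Λ, 2Λ]
 6. If line 5 did 36K² cycles, then GoTo 9
 7. Run CLEAN(Λ), abandoning it as soon as θ₁ ≤ 20t or θ₂ < τ
 8. If θ₁ ≤ 20t and θ₂ ≥ τ, then
       draw ζ given z, and do a cycle with ν = ζ*
 9. Call CLEAN(τ)
```

The test in line 7 is made before every cycle of that call, including the cycles of nested calls. If $d\le m$, the first Lanczos run detects this, and one cycle with $\nu=0$ solves (1). We therefore assume $d>m$.

Assign to each cycle a *scale* $s$, namely $s=\Lambda$ in line 5 and $s=z/4$ in line 8. The scale is known before the shift is drawn. Lemma 3.2(b) applies in line 8, so $\nu\ge s$ in both cases. Every cycle of CLEAN$(t)$ has $s\ge16t$.

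Given the past, $\ln\nu$ in line 5 and $\ln\zeta$ in line 8 have densities at most $2$. The derivative of $\ln G(\nu)$ with respect to the relevant one of these variables is at least $1$. Hence $\ln G(\nu)$ has conditional density at most $2$ in every cycle. In particular, almost surely no coordinate of $r$ vanishes.

If $\ln V$ has density at most $2$, then

$$\mathbb P\big(|1-w/V|\le\sigma\big)\le5\sigma\qquad(w\in\mathbb R,\ \sigma>0). \tag{11}$$

Indeed, for $\sigma\le1/5$ the probability is at most $2\ln\frac{1+\sigma}{1-\sigma}\le5\sigma$.

We first estimate the cost.

**Lemma 4.1.** *From any starting vector, CLEAN$(t)$ does an expected number of at most $\ell^{38}/\sqrt t$ cycles. The expected sum of $1/s$ over these cycles is at most $\ell^6/t$.*

*Proof.* Let $\mathcal T(t)$ and $\mathcal S(t)$ be the suprema of these two expectations. Both vanish for $t\ge1$, and we use downward induction on $t$.

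Direct integration gives $\mathbb Ez^{-1}\le5\ell^{-4}t^{-1/2}$ and $\mathbb Ez^{-1/2}\le3\ell^{-3}$. An abandoned call is an initial part of a complete call. Therefore

$$\mathcal T(t)\le\mathcal T(2t)+N(t)\,\mathbb E\big[36K^2+1+\mathcal T(K^2z)+\mathcal T(Kz)\big]\le\frac{\ell^{38}/\sqrt2+86\ell^{37}}{\sqrt t},$$

$$\mathcal S(t)\le\mathcal S(2t)+N(t)\,\mathbb E\big[40/z+\mathcal S(K^2z)+\mathcal S(Kz)\big]\le\frac{\ell^6/2+410\ell^5}{t}.$$

Both bounds follow. ∎

The next lemma describes the effect of an ideal random gradient step.

**Lemma 4.2.** *Put $\varphi_z(\lambda)=\mathbb E\big[\,|1-\lambda/\zeta|^\beta\mid z\big]$. For $t\le\lambda\le1$, we have $\varphi_z(\lambda)\ge e^{-6\beta\lambda/z}$ and*

$$\mathbb E\big[\varphi_z(\lambda)+\ell^{-3}(1-\varphi_z(\lambda))_+\big]\le q_t:=1-\frac{\sqrt t}{16\ell^6}.$$

*Proof.* If $\lambda\le z/2$, then $\ln|1-\lambda/\zeta|\ge-2\lambda/z$. Otherwise (11) gives

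$$\mathbb E\big[\ln|1-\lambda/\zeta|\mid z\big]\ge-1-\ln5\ge-6\lambda/z.$$

Jensen's inequality proves the first claim.

For the second, put $f(\zeta)=(|1-\lambda/\zeta|^\beta-1)\zeta^{\alpha-1}$ and $J=\int_{64t}^Zf$. We show that $J\le-\beta^2\lambda^\alpha$.

Let $\mathrm B$ denote the analytically continued beta function. Splitting the integral at $\zeta=\lambda$ and using the reflection formula, we find

$$\lambda^{-\alpha}\int_0^\infty f=\mathrm B(\tfrac12,1+\beta)+\mathrm B(-\alpha,1+\beta)=\mathrm B(\tfrac12,1+\beta)(1-\sec\pi\beta)\le-6\beta^2 .$$

We also use $1-|1-x|^\beta\le\min\{1,x\}$ for $x\ge0$.

If $\lambda\ge128t$, then $f\ge0$ on $(0,64t)$, while $-\int_Z^\infty f\le\lambda Z^{\alpha-1}/(1-\alpha)\le\beta^2\lambda^\alpha$. If $\lambda<128t$, then $f\le0$ on $[64t,Z]$, and the interval $[128t,256t]$ contributes at most $-\beta\lambda^\alpha(\ln2)/256$. In both cases the bound on $J$ follows.

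Finally,

$$\mathbb E(1-\varphi_z)_+\le\frac1{c_t}\int_0^\infty\min\{1,\lambda/\zeta\}\,\zeta^{\alpha-1}d\zeta\le\frac{5\lambda^\alpha}{c_t}.$$

So the expectation in the lemma is at most $1-\beta^2\lambda^\alpha/(2c_t)\le q_t$. ∎

We now show that, while $\theta_1$ is still large, a cycle is unlikely to make $\theta_2$ small.

**Lemma 4.3.** *Let $\tau\ge4mt$ and $\Lambda=K\tau$. Suppose that the current residual satisfies*

$$a:=\mu([0,2t])>0,\qquad K^{2m}\mu((2t,\Lambda])\le ta,\qquad\theta_1>20t .$$

*Then a cycle of Method 4.1 with scale $s\ge2\Lambda$ produces $\theta_2^+<\tau$ with conditional probability at most $30m\tau/s$.*

*Proof.* We may assume $m\ge2$. Let $\mu'$ be the measure $\lambda\,d\mu$ restricted to $\lambda>s/2$. Compress multiplication by $G(-\lambda)$ to the subspace of $L^2(\mu')$ formed by the polynomials of degree at most $m-2$. This gives a symmetric operator with fewer than $m$ eigenvalues, determined before the shift is drawn.

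Apply (11) to each eigenvalue, with $V=G(\nu)$ and $\sigma=6\tau/s$. Except with probability $30m\tau/s$, we obtain

$$\sigma^2\int u^2\,d\mu'\le\int\Big(1-\frac{G(-\lambda)}{G(\nu)}\Big)^2u^2\,d\mu'\qquad\text{whenever }\deg u\le m-2. \tag{12}$$

We show that (12) excludes $\theta_2^+<\tau$. Suppose that both hold, and put

$$u(\lambda)=\prod_{\theta_j^+\ge\tau}(1-\lambda/\theta_j^+),\qquad M_p=\int\lambda^pu^2\,d\mu^+ .$$

Then $\deg u\le m-2$, so the quadrature rule for $\mu^+$ is exact for $M_1$ and $M_3$. Only nodes below $\tau$ contribute, whence $M_3\le\tau^2M_1$.

We have $1/2\le u\le1$ on $[0,2t]$ and $|u|\le K^m$ on $[0,\Lambda]$. Since the spectrum lies below $1$,

$$\int_{[0,\Lambda]}\lambda u^2\,d\mu\le3ta .$$

By Lemma 3.1(a), $\mu^+\le\mu$ on $[0,\Lambda]$. Hence $M_1\le3ta+M_3/\Lambda^2\le3ta+M_1/K^2$, and so $M_1\le4ta$.

On $(\Lambda,s/2]$ we have $R_\nu\ge1/3$. For $\lambda>s/2$, equation (4) gives $|1-G(-\lambda)/G(\nu)|\le(3\lambda/s)|R_\nu(\lambda)|$. With (12), these facts imply

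$$\int\lambda u^2\,d\mu\le3ta+\frac{9M_3}{\Lambda^2}+\frac{9M_3}{\sigma^2s^2}\le5ta .$$

Since $\int u^2d\mu\ge a/4$, the vector $u(A)r\in\mathcal K_m$ has Rayleigh quotient at most $20t$. This contradicts $\theta_1>20t$. ∎

The method is unaffected by scaling the error. We normalize $\|e\|_A=1$ at the beginning of a call of CLEAN$(t_0)$, and call a later iterate *active* if $\|e\|_A\ge1/2$. By (3), an inactive iterate has only inactive successors. We always have $\|r\|_2\le1$, and an active iterate has $\|r\|_2^2\ge1/(4\kappa)$. Define

$$\Phi_t=\begin{cases}\sum_{\lambda_i>t}|r_i|^\beta&\text{if the iterate is active},\\0&\text{otherwise}.\end{cases}$$

Then $\Phi_t\le n$. For an active iterate, $\mu((t,\infty))\le\Phi_t^{2\ell}$.

**Lemma 4.4.** *Let $t=2^{-j}\ge t_0$ with $j\ge0$. Started from any iterate with $\|e\|_A\le1$, a complete call of CLEAN$(t)$ ends with*

$$\mathbb E\Phi_t\le\delta_j:=\exp(3j\ell-\ell^3/16)\le e^{-\ell^2}.$$

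*Proof.* The last inequality holds because $j\le\ell$. We use induction on $j$, noting that $\Phi_t=0$ for all $t\ge1$. Let $j\ge1$.

*Step 1: line 8 is rarely missed.* Consider a call of ROOT$(t)$ that starts at an active iterate with $\Phi_{2t}\le e^{-\ell}$, and condition on $z$. Say that the call *fails* if it reaches line 8 at an active iterate and the test there is not satisfied. We claim that failure has probability at most $\ell^{-3}$.

Initially $\mu((2t,\infty))\le e^{-2\ell^2}$, and hence $a=\mu([0,2t])\ge1/(8\kappa)$. All shifts in lines 5 and 7 are at least $\Lambda$. By Lemma 3.1(a), these cycles do not increase $\mu((2t,\Lambda])$, and each multiplies $a$ by at least $e^{-12t/s}$.

The sum of $1/s$ in line 5 is at most $36/z$. By Lemma 4.1 and Markov's inequality, the sum in line 7 exceeds $1/z$ with probability at most $\ell^6/K^2$. As long as it has not done so, $z\ge64t$ gives

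$$a\ge10^{-4}/\kappa,\qquad K^{2m}\mu((2t,\Lambda])\le e^{-\ell^2}\le ta .$$

Outside this exceptional event, failure can occur in only two ways.

* Line 7 begins with $\theta_2\ge\tau$, and one of its cycles passes from $\theta_1>20t$ to $\theta_2<\tau$. By Lemmas 4.3 and 4.1, this has probability at most $30m\tau\ell^6/\Lambda=30m\ell^{-8}$.
* CLEAN$(\Lambda)$ runs to completion and ends at an active iterate with $\theta_1>20t$. Then $\Phi_\Lambda>e^{-\ell}$, for otherwise the Rayleigh quotient of $r$ would be at most $2t+2e^{-2\ell^2}/a\le20t$. By induction and Markov's inequality, this has probability at most $e^{\ell-\ell^2}$.

The three probabilities sum to at most $\ell^{-3}$, as claimed.

*Step 2: the effect of one call.* Fix an eigenvalue $\lambda_i\in(t,\tau]$. Lines 5, 7 and 9 do not increase $|r_i|$. There are three possibilities for a call that ends at an active iterate.

* Line 5 does $36K^2$ cycles. Each has $\theta_1<\tau\le\nu/2$, so Lemma 3.1(a) shows that together they multiply $|r_i|$ by at most $e^{-6\lambda_i/z}$.
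* The cycle in line 8 is done. By Lemma 3.2(b), it multiplies $|r_i|$ by at most $|1-\lambda_i/\zeta|$, where $\zeta$ is freshly drawn given $z$.
* The call fails, and the multiplier is at most $1$.

Count the multiplier as zero if the call ends at an inactive iterate. By Step 1 and the first part of Lemma 4.2, its $\beta$-th power has conditional mean at most

$$\varphi_z(\lambda_i)+\ell^{-3}(1-\varphi_z(\lambda_i))_+ .$$

The eigenvalues above $\tau$ are handled by line 9, after which $\mathbb E\Phi_\tau\le\delta_{j-1}$. Now average over $z$ and use the second part of Lemma 4.2. With primes denoting values after the call,

$$\mathbb E\Phi_t'\le q_t\Phi_t+\delta_{j-1},\qquad\mathbb E\Phi_{2t}'\le\Phi_{2t}+\delta_{j-1},\qquad\text{provided }\Phi_{2t}\le e^{-\ell}. \tag{13}$$

These inequalities are trivial if the call starts at an inactive iterate.

*Step 3: the loop.* Write $N=N(t)$. After line 2 we have $\mathbb E\Phi_{2t}\le\delta_{j-1}$. Stop the sequence of calls in line 3 when the proviso in (13) is first violated. The stopped value of $\Phi_{2t}$ has mean at most $(N+1)\delta_{j-1}$. A violation therefore has probability at most $e^\ell(N+1)\delta_{j-1}$.

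Iterate the first inequality of (13) on the event of no earlier violation, and use $\Phi_t\le n$ otherwise. At the end of the loop,

$$\mathbb E\Phi_t\le nq_t^N+N\delta_{j-1}+ne^\ell(N+1)\delta_{j-1}\le e^{3\ell}\delta_{j-1}=\delta_j .$$

Here we used $q_t^N\le\delta_0$ and $n(N+1)\le e^\ell$. ∎

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times n}$ be SPD with spectrum in $[1/\kappa,1]$, where $\kappa\ge2$. For every $m\ge1$, every starting vector and every $\varepsilon\in(0,1)$, Method 4.1 reaches $\|e\|_A\le\varepsilon\|e^{(0)}\|_A$ after an expected number of at most*

$$C\sqrt\kappa\,\big(m+\ln(n\kappa)\big)^{38}\ln(2/\varepsilon)$$

*cycles.*

*Proof.* Every eigenvalue exceeds $t_0$, so an active iterate has $\Phi_{t_0}\ge\|r\|_2^\beta\ge1/2$. By Lemma 4.4, each call of CLEAN$(t_0)$ therefore halves the error with conditional probability at least $1-2e^{-\ell^2}\ge1/2$. By (3), no call increases the error.

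The expected number of calls needed is thus at most $2\lceil\log_2(1/\varepsilon)\rceil$. By Lemma 4.1, each call has conditional expected length at most $\ell^{38}\sqrt{2\kappa}$. ∎

## 5. Comparison with a Constant Shift

For comparison, we adapt the classical worst-case example for CG [10] to a constant shift.

**Proposition 5.1.** *For every $m\ge1$ and $\kappa>1$, there is an SPD matrix of order $m+1$ and condition number $\kappa$ with the following property. For each constant shift $\nu\ge0$, some starting vector gives*

$$\|e^{(k)}\|_A\ge\chi^k\|e^{(0)}\|_A>0\quad\text{for all }k,\qquad\chi=\frac1{T_m\big(\frac{\kappa+1}{\kappa-1}\big)}\ge\exp\Big(-\frac{2m^2}{\kappa-1}\Big).$$

*Proof.* Let $P(\lambda)=\chi\,T_m\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$. Take as eigenvalues the points $1=\lambda_1<\dots<\lambda_{m+1}=\kappa$ at which $P(\lambda_i)=(-1)^{i-1}\chi$.

If $\nu/(\nu+1)\ge\chi$, take $r=v_1$. Otherwise the polynomial $p=P+\nu(P-1)/\lambda$ satisfies $p(-\nu)=1$ and alternates in sign at the $\lambda_i$. Choose

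$$r_i^2=\Big|p(\lambda_i)\prod_{j\ne i}(\lambda_i-\lambda_j)\Big|^{-1}.$$

For $\deg f<m$, the sum $\sum_ir_i^2p(\lambda_i)f(\lambda_i)$ is, up to sign, an $m$-th divided difference of $f$, and so vanishes. Hence $p_\nu=p$ and $R_\nu=P$. Every $|r_i|$ is multiplied by $\chi$, and the same happens in each later cycle.

The bound on $\chi$ follows from $1+y^2/2\le\cosh y\le e^{y^2/2}$. ∎

The case $\nu=0$, applied with $m$ equal to the total number of products, also shows that any iteration confined to the Krylov space needs $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ products in the worst case. For fixed $m$, Theorem 4.1 is therefore optimal up to its logarithmic factor. A lower bound of the same order for all randomized matrix-vector algorithms is given in [6].

Thus, for every fixed number of inner steps, the worst-case cost of the RCG method grows at least linearly in $\kappa$ with a constant shift. With suitable variable shifts it grows like $\sqrt\kappa$, up to logarithmic factors.

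Both theorems extend to a fixed SPD preconditioner $M$ if the shift $\nu I$ is replaced by $\nu M$, by applying them to $M^{-1/2}AM^{-1/2}$. They do not cover the shift-dependent preconditioners of [3] or rounding errors. We have also not proved a nonasymptotic square-root bound for the independent shifts of Section 3.
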